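# The Complexity of Recognizing Facets of the Asymmetric Traveling Salesman Polytope with Time Windows

Claude

*Autonomous unpublished manuscript*

Recognizing facets is $D^p$-complete for the clique, knapsack, and symmetric traveling salesman polytopes. Membership in $D^p$ relies on knowing the dimension, which is hard to compute for the asymmetric traveling salesman polytope with time windows. We determine how this affects the complexity of facet recognition. Under the triangle inequality, the problem with at most $k$ active windows is complete for level $2k+2$ of the Boolean hierarchy, for every fixed $k\ge1$. For subtour elimination constraints, it is complete for level $2k+1$. With arbitrarily many windows, both problems are $\Theta_2^p$-complete. Without the triangle inequality, the problem for one window is still complete for level 4, but two windows make it $\Theta_2^p$-complete, even for nonnegativity constraints. Finally, with one window and the triangle inequality, recognizing facet-defining tournament constraints is co-$D^p$-complete, and it takes polynomial time on instances in which the constrained node cannot be visited last.

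**Keywords:** asymmetric traveling salesman problem; time windows; facets; tournament constraints; Boolean hierarchy

## 1. INTRODUCTION

An instance of the *asymmetric traveling salesman problem with time windows* (*ATSP-TW*) consists of a complete digraph $G=(V,A)$ on $n$ nodes, an integer *length* $\vartheta_{ij}\ge0$ for each arc (processing time plus setup time), and a *time window* $[r_i,d_i]$ for each node. Here $0\le r_i\le d_i$ are integers, and $d_i=+\infty$ is allowed. A node and its window are *relaxed* if the window is $[0,+\infty)$, and *active* otherwise. Along a path $(v_1,\dots,v_m)$, the starting times are

$$t_{v_1}:=r_{v_1},\qquad t_{v_i}:=\max\{r_{v_i},\,t_{v_{i-1}}+\vartheta_{v_{i-1}v_i}\}\quad(i=2,\dots,m).$$

The path is *late* if $t_v>d_v$ for one of its nodes. A *solution* is a Hamiltonian path that is not late, and $P_{TW}$ is the convex hull of the characteristic vectors of the solutions. Arc costs play no role in this paper. We often assume the triangle inequality

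$$\vartheta_{ij}\le\vartheta_{ih}+\vartheta_{hj}\qquad\text{for all distinct } i,j,h\in V. \tag{1.1}$$

The polytope $P_{TW}$ was introduced by Ascheuer, Fischetti, and Grötschel [1]. They derived several classes of valid inequalities, including the tournament constraints used in their branch-and-cut algorithm [2]. They checked the facet property by computer for $n\le5$ and regarded general proofs as very difficult. They also showed that deciding whether $\dim P_{TW}=|A|-1$ is $\mathcal{NP}$-complete, even with one active window and (1.1). Sufficient facet conditions for related inequalities were later obtained for models with several vehicles by Kallehauge et al. [9] and by Mak and Ernst [11].

The hardness of the dimension sets $P_{TW}$ apart from the classical examples of facet recognition. If a 0/1 polytope with efficiently recognizable vertices has known dimension $D$, a facet is described by two conditions. The inequality must be valid, which is a co-$\mathcal{NP}$ condition. It must also be tight at $D$ affinely independent vertices but not at all vertices, which is an $\mathcal{NP}$ condition. Papadimitriou and Yannakakis [14] introduced the class $D^p$ for such conjunctions and proved that recognizing facets of the clique polytope is $D^p$-complete. The same holds for the symmetric traveling salesman polytope (Papadimitriou and Wolfe [13]) and the knapsack polytope (Chen and Zhu [5]). For $P_{TW}$, however, we do not know how many tight vertices to ask for. How hard is it, then, to recognize its facets?

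We show that each time window adds two levels of the *Boolean hierarchy*

$$\mathcal{NP}=BH_1\subseteq D^p=BH_2\subseteq BH_3\subseteq\dots\subseteq\Theta_2^p .$$

The following table lists our results under the triangle inequality.

| Inequalities | One active window | At most $k$ active windows, $k\ge2$ fixed | No bound on active windows |
|---|---|---|---|
| arbitrary | $BH_4$-complete | $BH_{2k+2}$-complete | $\Theta_2^p$-complete |
| subtour elimination | $BH_3$-complete | $BH_{2k+1}$-complete | $\Theta_2^p$-complete |
| tournament | co-$D^p$-complete | co-$BH_{2k}$-hard, in $BH_{2k+1}$ | $\Theta_2^p$-complete |

Without the triangle inequality, the problem for arbitrary inequalities is $BH_4$-complete with one window and $\Theta_2^p$-complete with two. All numbers in our reductions are polynomially bounded. We know of no earlier facet recognition problem that has been shown complete for a class above $D^p$.

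Completeness refers to polynomial-time many-one reductions, as in [5, 13, 14]. Turing reductions cannot distinguish these classes, and indeed polynomially many optimization calls determine the dimension of any face (see, e.g., Walter [17]). By a theorem of Kadin [8], the levels of the Boolean hierarchy are distinct and not closed under complement, unless the polynomial hierarchy collapses. With this proviso, the facet problem for $k+1$ windows and (1.1) does not reduce to the one for $k$ windows. Nor can the facet-defining tournament constraints be characterized by one $\mathcal{NP}$ condition together with one co-$\mathcal{NP}$ condition, even for a single window.

Section 2 fixes the notation. Section 3 studies the affine hulls of $P_{TW}$ and of its tournament faces and derives the upper bounds. Section 4 contains the reductions, and Section 5 gives some concluding remarks.

## 2. NOTATION AND PRELIMINARIES

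We add a *depot* $0$ and identify a Hamiltonian path $(v_1,\dots,v_n)$ with the tour $(0,v_1,\dots,v_n,0)$ on $V_0:=V\cup\{0\}$. For $X,Y\subseteq V_0$, let $(X:Y)$ be the set of arcs from $X$ to $Y$, and let $A(X):=(X:X)$. For a vector $c$ and an arc set $F$, we write $c(F)$ for $\sum_{e\in F}c_e$. The new variables $x_{0v}=1-x(V:v)$ and $x_{v0}=1-x(v:V)$ are affine functions of the old ones, so they do not change the facial structure. Every tour satisfies the *degree equations* $x(v:V_0)=x(V_0:v)=1$ for $v\in V_0$.

Let $K$ be the set of active nodes and $U:=V\setminus K$. We say that a node *can be last* if some solution ends in it. Under (1.1), deleting nodes from a path does not increase any starting time. Moving relaxed nodes to the end of a solution therefore yields another solution.

The *subtour elimination constraints* are

$$x(A(W))\le|W|-1,\qquad W\subset V,\ |W|\ge2. \tag{2.1}$$

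For a late path $P=(v_1,\dots,v_m)$, put $[P]:=\{(v_i,v_j)\mid i<j\}$. The *tournament constraint*

$$x([P])\le m-2 \tag{2.2}$$

is valid for $P_{TW}$ [1, Lemma 4.1]. A solution is *tight* for an inequality if it satisfies it with equality. We study the following problem.

**PROBLEM "FACET":**

INSTANCE: An ATSP-TW instance and an inequality $\alpha x\le\alpha_0$ with integer coefficients.

QUESTION: Is the inequality valid for $P_{TW}$, and does it induce a face of dimension $\dim P_{TW}-1$?

The affine hull of the tours of a complete digraph with at least three nodes is defined by the degree equations [7]. By contraction, we also know explicitly the affine hull of all tours that contain some prescribed disjoint paths. We mostly use this fact in the following form.

**Lemma (2.3).** *Let $V_0$ be partitioned into at least three paths, possibly single nodes, and let $cx=c_0$ hold for all tours containing these paths. After adding a linear combination of degree equations, we may assume that $c_0=0$, that $c$ vanishes on the paths, and that $c$ vanishes on every arc from the last node of one path to the first node of another.*

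**Proof.** Contract each path to a node. By the fact just quoted, the coefficients of the connecting arcs have the form $c_{uv}=\beta_u+\gamma_v$, so degree equations cancel them. Cancel each arc inside a path by the outdegree equation of its tail. This affects no connecting arc. Evaluating at one of the tours gives $c_0=0$. ∎

Call a function $J$ from input strings to nonnegative integers a *counter* if it is polynomially bounded and $\{(I,j)\mid J(I)\ge j\}$ belongs to $\mathcal{NP}$. We use two standard characterizations:

- A language is in $BH_m$ if and only if it equals $\{I\mid J(I)\text{ is odd}\}$ for a counter $J\le m$ [4, 10].
- A language is in $\Theta_2^p$, the class of problems solvable in polynomial time with logarithmically many $\mathcal{NP}$ queries, if and only if it has this form for some counter $J$ [3, 15, 16].

The class $\Theta_2^p$ is closed under complement.

## 3. POLYHEDRAL ANALYSIS

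We first show that each unit of uncertainty about the dimension costs at most two levels. The proof applies the "mind change" technique of bounded query theory (cf. [10, 16]).

**Lemma (3.1).** *Let $k$ be fixed. Suppose that, for a polynomially recognizable class of instances, one can compute in polynomial time a number $D$ with $D\le\dim P_{TW}\le D+k$ whenever $P_{TW}\neq\emptyset$. Then FACET for this class is in $BH_{2k+2}$. Its restrictions to (2.1) and to (2.2) are in $BH_{2k+1}$.*

**Proof.** Let $f$ be the dimension of the affine hull of the tight solutions. For $i=0,\dots,k$, consider the conditions

- $C_{2i+1}$: some solution is not tight, and $f\ge D+i-1$;
- $C_{2i+2}$: $C_{2i+1}$ holds, and $\dim P_{TW}\ge D+i+1$.

Each can be certified by a list of solutions. A nontight solution forces $\dim P_{TW}\ge f+1$, so each condition implies its predecessor. Condition $C_{2k+2}$ never holds.

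Let $J:=2k+2$ if the inequality is invalid, and otherwise let $J$ be the number of conditions that hold. For $1\le j\le 2k+2$, we have $J\ge j$ if and only if $C_j$ holds or some solution violates the inequality. Hence $J$ is a counter. Moreover, $J=2i+1$ if and only if the inequality is valid, $f=D+i-1$, and $\dim P_{TW}=D+i$. Thus $J$ is odd exactly for the facet-defining inequalities. For a family of valid inequalities, $J\le2k+1$. ∎

The next two lemmas provide the number $D$. Like the proof of [1, Theorem 3.6], they start from the solutions that visit the active nodes first. Given $k$, call a solution *short* if all active nodes are among its first $3k+1$ nodes.

**Lemma (3.2).** *Assume (1.1), $1\le|K|\le k$, $n\ge3k+3$, and $P_{TW}\ne\emptyset$. Let $D$ be the dimension of the affine hull of the short solutions, and let $L$ be the set of active nodes that can be last. Then*

$$\dim P_{TW}=D+|L|.$$

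*For fixed $k$, the number $D$ can be computed in polynomial time.*

**Proof.** Take all short solutions and, for each $v\in L$, one solution ending in $v$. Short solutions satisfy $x_{v0}=0$ for $v\in K$, so this family has dimension $D+|L|$. Let $cx=c_0$ hold on the family. We show that it holds for every solution.

Deleting the relaxed nodes from a solution leaves an ordering $\sigma$ of $K$ that is not late. All Hamiltonian paths starting with $\sigma$ are short solutions. By Lemma 2.3, applied to one such $\sigma$, we may assume that $c_0=0$ and that $c$ vanishes on $(U:U\cup\{0\})$. For $v\in L$, there is such an ordering that ends in $v$. The solutions starting with it show that $c_{vu}$ has the same value $\gamma_v$ for all $u\in U$.

Let $H$ be any solution. Keep its first node, its active nodes, and their neighbors in $H$, and move all other nodes to the end. At most $3k+1$ nodes are kept, so some node is moved, and the result $H'$ is a short solution. If $H$ ends in $U$, then $H$ and $H'$ differ only in arcs of $(U:U\cup\{0\})$. Hence $c(H)=c(H')=0$. If $H$ ends in $v\in L$, then in addition $(v,0)$ is replaced by an arc of $(v:U)$, so $c(H)=c_{v0}-\gamma_v$. This value depends only on $v$, and it is zero because our family contains a solution ending in $v$.

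To compute $D$, enumerate the paths on $3k+1$ nodes that contain $K$ and are not late. For each of them, the affine hull of its completions is known explicitly. Linear algebra gives the dimension of the affine hull of their union. ∎

**Lemma (3.3).** *If exactly one node is active, then a number $D$ with $D\le\dim P_{TW}\le D+1$ can be computed in polynomial time, whether or not (1.1) holds.*

**Proof.** Let $K=\{1\}$, and assume $n\ge3$. A Hamiltonian path is a solution if and only if its segment up to node 1 has length at most $d_1$. If a solution does not start at 1, its *type* is the pair $(u,v)$ consisting of its first node and the predecessor of node 1.

For each type that occurs, choose one solution, not ending in 1 if possible. These can be found by computing shortest $u$–$v$ paths in $G-1$ and in the digraphs $G-\{1,w\}$. Let $D$ be the dimension of the family formed by the chosen solutions and all Hamiltonian paths starting at 1.

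Let $cx=c_0$ hold on this family. Apply Lemma 2.3 to the path $(0,1)$ and the remaining single nodes. Then $c_0=0$, and a solution of type $(u,v)$ has value $c_{0u}+c_{v1}+c_{10}x_{10}$. If $x_{10}$ is constant within each type, the equation holds for all solutions. Otherwise, add one solution that differs in $x_{10}$ from the chosen solution of its type. This forces $c_{10}=0$, and again the equation holds for all solutions. ∎

**Theorem (3.4).** *FACET is in $\Theta_2^p$. For fixed $k\ge1$, FACET with at most $k$ active windows is in $BH_{2k+2}$, provided that (1.1) holds or $k=1$. Under the same assumption, its restrictions to (2.1) and to (2.2) are in $BH_{2k+1}$.*

**Proof.** For the first claim, use the counter of Lemma 3.1 with $D=0$ and $k=|A|$. The other claims follow from Lemmas 3.1–3.3, since the dimension is known if $K=\emptyset$ and can be found by enumeration if $n<3k+3$. ∎

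For tournament constraints and a single window, the bound can be improved.

**Theorem (3.5).** *Assume (1.1) and $K=\{1\}$. Then FACET for tournament constraints is in co-$D^p$. It is solvable in polynomial time on the instances in which node 1 cannot be last.*

**Proof.** We may assume $n\ge6$. Let $P=(v_1,\dots,v_m)$ be late, so that it contains node 1, and let $O$ be the set of nodes of $V$ outside $P$. A solution is tight if and only if its arcs in $[P]$ form two disjoint paths covering $v_1,\dots,v_m$. We call these paths, which may be single nodes, its *runs*.

Suppose that $v_m\ne1$ and $|O|\ge2$. Then $(v_1,\dots,v_{m-1})$ is late as well. By its tournament constraint, every tight solution enters $v_m$ from a node of $P$. For each $u\in O$, however, some solution starting at 1 uses $(u,v_m)$. The face therefore has codimension at least two, and the answer is no. From now on, assume that $v_m=1$ or $|O|\le1$.

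Let $f_0$ be the dimension of the affine hull of the tight solutions that do not end in 1. It suffices to compute $f_0$ in polynomial time. Indeed, take $D$ from Lemma 3.2. If node 1 can be last, then $\dim P_{TW}=D+1$, and (2.2) defines a facet if and only if condition $C_3$ of Lemma 3.1 holds. Otherwise $C_3$ fails, and (2.2) defines a facet if and only if $f_0=D-1$. The answer is thus yes exactly when

$$C_3\text{ holds,}\quad\text{or}\quad f_0=D-1\text{ and node 1 cannot be last.}$$

This is the disjunction of an $\mathcal{NP}$ condition and a co-$\mathcal{NP}$ condition.

Fix an order on $O$. Call a tight solution *tidy* if it does not end in 1 and all but at most five nodes of $O$ form one consecutive block, arranged in this order.

*Step 1: Reduction to tidy solutions.* If $|O|\le5$, every tight solution not ending in 1 is tidy. Let $|O|\ge6$, so $v_m=1$. The Hamiltonian paths that start at 1 and contain $(v_1,\dots,v_{m-1})$ are tight solutions, and their affine hull is known. We claim that, together with the tidy solutions, they have dimension $f_0$.

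Let $cx=c_0$ hold on both families. By Lemma 2.3, we may assume that $c_0=0$ and that $c$ vanishes on $(O:O\cup\{0\})$ and on $(1:O)$. Let $H$ be a tight solution not ending in 1, with runs $R$ and $R'$, where $R$ ends in 1. Move to the end, in order, all nodes of $O$ that are neither first in $H$ nor adjacent to a run. The result $H'$ is tidy.

If $H$ ends in $O$, then $c(H)=c(H')=0$. Otherwise $H$ ends in the last node $z$ of $R'$, and $c(H)=c_{z0}-c_{zu}$ for some $u\in O$. Let $B$ list $O\setminus\{u\}$ in order. The paths $(R,u,B,R')$ and $(R,B,R',u)$ are tidy solutions, and comparing them gives $c_{z0}=c_{zu}$. This proves the claim.

*Step 2: The affine hull of the tidy solutions.* Fix the exceptional nodes of $O$, the end nodes of both runs, the run containing node 1, and the order in which the runs, the exceptional nodes, and the block appear. There are polynomially many such choices in which node 1 is not last. It remains to distribute $v_1,\dots,v_m$ between the runs.

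Assign these nodes in the order of their indices, and record the current last node of each run. The distributions consistent with our choices then correspond to the source–sink paths of an acyclic digraph with $O(m^2)$ nodes. The characteristic vector of the resulting Hamiltonian path is an affine function of the source–sink path, and so is the length of its segment up to node 1. We thus need an affine basis of the source–sink paths whose length is within a given bound. Call these paths *admissible*, and assume that one exists.

Delete the nodes that cannot reach the sink, and fix a tree of shortest paths to the sink. Let $E$ be the set of nontree arcs that lie on an admissible path. Shortest path computations determine $E$. A unit source–sink flow is determined by its values on the nontree arcs, so the admissible paths have dimension at most $|E|$.

Take the tree path from the source. For each $e\in E$, take also a shortest path from the source to the tail of $e$, followed by $e$ and a tree path. These $|E|+1$ paths are admissible. They are affinely independent, because the digraph is acyclic and $e$ is the last nontree arc of its path. Hence they form the required basis, and $f_0$ can be computed by linear algebra. ∎

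## 4. HARD CLASSES OF INEQUALITIES

In this section, all release dates are zero. Our first two reductions encode a counter in a path packing problem. For a digraph $\Gamma$, let $\nu(\Gamma)$ be the largest number of arcs in a system of node-disjoint paths. Adding isolated nodes does not change $\nu(\Gamma)$.

**Lemma (4.1).** *For every counter $q$, one can compute from $I$, in polynomial time, a digraph $\Gamma$ and an integer $\ell\ge0$ with $\nu(\Gamma)=\ell+q(I)$.*

**Proof.** It is $\mathcal{NP}$-complete to decide whether a graph, given together with one of its Hamiltonian paths, has a Hamiltonian cycle [12]. For each $j\ge1$ up to the polynomial bound on $q$, reduce the question "$q(I)\ge j$?" to this problem. Replace each edge by two opposite arcs. Split the first node of the given path into two nodes, one keeping the outgoing arcs and one keeping the incoming arcs.

If the resulting digraph $\Gamma_j$ has $n_j$ nodes, then $\nu(\Gamma_j)=n_j-1$ when $q(I)\ge j$, and $\nu(\Gamma_j)=n_j-2$ otherwise. Take the disjoint union of the $\Gamma_j$ and put $\ell:=\sum_j(n_j-2)$. ∎

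Call an inequality $\alpha x\le\alpha_0$ *regular* if the following two conditions hold:

- Among the solutions ending in $U$, some are tight and some are not.
- Every equation satisfied by all tight solutions ending in $U$ is a linear combination of the degree equations, the equations $x_{i0}=0$ for $i\in K$, and $\alpha x=\alpha_0$.

**Lemma (4.2).** *A valid regular inequality defines a facet if and only if every active node that can be last is last in some tight solution.*

**Proof.** Assume the condition, and write an equation valid on the face as a linear combination of the stated form. If $i\in K$ can be last, a tight solution ending in $i$ shows that $x_{i0}=0$ has multiplier zero. For the other $i\in K$, this equation holds on $P_{TW}$. The affine hull of the face is therefore the intersection of the affine hull of $P_{TW}$ with $\{x\mid\alpha x=\alpha_0\}$. Since the face is nonempty and proper, it is a facet.

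Conversely, suppose that $i\in K$ can be last, but not in a tight solution. A nontight solution ending in $U$ raises the dimension of the face by one and still satisfies $x_{i0}=0$. A solution ending in $i$ raises it again. ∎

### 4.1. Subtour Elimination Constraints

**Theorem (4.3).** *Assume (1.1). For every fixed $k\ge1$, FACET with at most $k$ active windows is $BH_{2k+2}$-complete, and its restriction to subtour elimination constraints is $BH_{2k+1}$-complete. With no bound on the number of active windows, both problems are $\Theta_2^p$-complete.*

**Proof.** By Theorem 3.4, only hardness remains. Let $q=q(I)\le3k+1$ be a counter, to be specified at the end, and take $\Gamma$ and $\ell$ from Lemma 4.1. Add to $\Gamma$ the isolated nodes $1,\dots,k$ and $k+5$ further isolated nodes. Let $W$ be the resulting node set, and put

$$K:=\{1,\dots,k\},\qquad W':=W\setminus K,\qquad V:=W\cup\{z,z'\},$$

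$$N:=|W|,\qquad M:=\ell+3k,\qquad\tau:=(N-1)(M+1)-\ell .$$

Define the deadlines $d_i:=\tau+3(k-i)-1$ for $i\in K$, and the lengths

$$\vartheta_{uv}:=\begin{cases}M,&\text{if }(u,v)\text{ is an arc of }\Gamma\text{ or of }(W:\{z,z'\}),\\ M+1,&\text{for all other arcs of }A(W),\\ 3k-1,&\text{if }u=z,\\ 1,&\text{if }u=z'.\end{cases}$$

All lengths are at least 1, and those of arcs with a common tail differ by at most 1. Hence (1.1) holds. We examine the subtour elimination constraint (2.1) for $W$ and its strengthening

$$x(A(W))+x_{k0}\le N-1. \tag{4.4}$$

For a Hamiltonian path, let $s:=N-1-x(A(W))\in\{0,1,2\}$ be its slack in (2.1).

*Step 1: The solutions.* An active node that precedes some node of $W$ starts no later than $(N-2)(M+1)+3k=\tau-1$, so it meets its deadline. Only the last node of $W$ matters.

A Hamiltonian path with slack $s$ that ends in $i\in K$ has length at least $\tau+3k-s-q$. This bound is attained for each $s$. To see this, concatenate an optimal path system of $\Gamma$ into a path $Q_i$ through $W$ that ends in the isolated node $i$. Insert $s$ of the nodes $z,z'$ at distinct junctions and put the others in front. Therefore,

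$$\text{some solution with slack } s\text{ ends in } i\iff q+s\ge3i+1. \tag{4.5}$$

The path $Q_i$ has length $\tau-q$, and no path through $W$ is shorter. If $q\ge1$, then $(Q_i,z,z')$ and $(Q_i,z',z)$ are solutions for all $i\in K$.

*Step 2: If $q=0$, neither inequality defines a facet.* A tight solution using $(k,z)$ or $(k,z')$ would have $s=0$. It would visit all of $W$ by the time it reaches $k$, and so reach $k$ at time at least $\tau>d_k$. Thus $x_{kz}=x_{kz'}=0$ for all tight solutions. On the other hand, any Hamiltonian path that starts with one of these two arcs and ends in $W'$ is a solution. The codimension is therefore at least two.

*Step 3: If $q\ge1$, both inequalities are regular.* They agree on the solutions ending in $U$, and among these both $s=0$ and $s=1$ occur. Let $cx=c_0$ hold for those with $s=0$, and put $Z:=\{0,z,z'\}$. The equation holds for every tour formed by a Hamiltonian path $Q$ of $W$ that ends in $W'$ and a Hamiltonian path $R$ of $Z$.

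Exchange the first two nodes $y,y'$ of $R$. This shows that $c_{uy}-c_{uy'}$ is independent of $u\in W'$. Exchanging the last two nodes shows in the same way that $c_{yv}-c_{y'v}$ is independent of $v\in W$. Using degree equations, we may therefore assume that $c$ vanishes on $(W':Z)$ and on $(Z:W)$. Now $c(Q)+c(R)=c_0$, so both terms are constant.

Deleting an arc with tail in $W'$ from a Hamiltonian cycle of $W$ gives an allowed path $Q$. Hence two node-disjoint arcs of $(W':W)$ have equal coefficients. Since $|W'|\ge6$, it follows that $c$ has a constant value $\gamma$ on $(W':W)$. Likewise, $c$ is constant on each of the two directed triangles of $Z$, and the two values agree because $c(R)$ is constant.

Let $i\in K$ and $v,v'\in W\setminus\{i\}$. Give the other active nodes fixed distinct successors in $W'\setminus\{v,v'\}$. Together with either $(i,v)$ or $(i,v')$, these arcs extend to an allowed path $Q$. Thus $c_{iv}=c_{iv'}$, and the outdegree equation of $i$ makes this value $\gamma$.

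Now $c$ is constant on $A(W)$ and constant on $A(Z)$. Given the degree equations, $x(A(Z))=2$ is equivalent to $x(A(W))=N-1$. After subtracting multiples of these two equations, $c$ is supported on $(K:Z)$ and $c_0=0$. The solutions $(Q_i,z,z')$ and $(Q_i,z',z)$ give $c_{iz}=c_{iz'}=0$. Only the coefficients $c_{i0}$ with $i\in K$ remain, as required.

*Step 4: The reductions.* By Lemma 4.2 and (4.5), node $i$ prevents (2.1) from defining a facet exactly when $q\in\{3i-1,3i\}$. Together with Step 2, this gives

$$\text{(2.1) defines a facet}\iff q\in\{1,4,\dots,3k+1\}.$$

For (4.4), the nodes $i<k$ behave in the same way. A solution ending in $k$ violates (4.4) if $s=0$, is tight if $s=1$, and satisfies it strictly if $s=2$. By (4.5), the inequality is invalid for $q=3k+1$, and node $k$ otherwise excludes only $q=3k-1$. Hence

$$\text{(4.4) defines a facet}\iff q\in\{1,4,\dots,3k-2\}\cup\{3k\}.$$

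Given a counter $J\le2k+1$, use (2.1) with $q:=J+\lfloor J/2\rfloor$. Given a counter $J\le2k+2$, use (4.4) with $q:=J+\min\{\lfloor J/2\rfloor,k-1\}$. In both cases $q$ is an increasing function of $J$, so it is a counter, and $q\le3k+1$. In both cases we obtain a facet exactly when $J$ is odd.

The construction is polynomial in $k$. For an arbitrary counter $J$, we may therefore let $k$ be its polynomial bound in the first reduction. This proves $\Theta_2^p$-hardness. ∎

### 4.2. Tournament Constraints

**Theorem (4.6).** *Assume (1.1). For every fixed $k\ge1$, FACET for tournament constraints with at most $k$ active windows is co-$BH_{2k}$-hard, even for paths on three nodes. It is co-$D^p$-complete for one active window and $\Theta_2^p$-complete with no bound on the number of active windows.*

**Proof.** Let $J\le2k$ be a counter, and apply Lemma 4.1 to $q:=kJ$. Add to $\Gamma$ the isolated nodes $a,b,1,\dots,k$ and at least three more, so that the resulting node set $V$ has $n\ge4k^2+5$ elements. Put $K:=\{1,\dots,k\}$ and $Y:=V\setminus(K\cup\{a,b\})$, and write $t$ for the node $k$. Let

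$$\Lambda:=2n,\qquad\tau:=2(n-1)-\ell,\qquad d_i:=2\Lambda+3+2k(k-i)\quad(i\in K).$$

Since $0\le\ell\le n-1$, we have $4k^2+4\le\tau<\Lambda$. Define $\vartheta:=\vartheta'+\vartheta''$, where

$$\vartheta'_{uv}:=\begin{cases}\Lambda+3+(2k-1)k-\tau,&\text{if }(u,v)=(b,a),\\ \Lambda,&\text{for all other arcs with }u\in\{a,b\},\\ 0,&\text{otherwise,}\end{cases}$$

$$\vartheta''_{uv}:=\begin{cases}1,&\text{if }(u,v)\text{ is an arc of }\Gamma,\\ 3,&\text{if }(u,v)=(a,t),\\ 2,&\text{otherwise.}\end{cases}$$

Note that $0\le\vartheta'_{ba}\le\Lambda-2$. The function $\vartheta'$ satisfies (1.1), because every arc leaving $a$ has value $\Lambda$. So does $\vartheta''$, because $a$ and $t$ are isolated in $\Gamma$. The path $(a,b,t)$ has length $2\Lambda+4>d_t$, and its tournament constraint is

$$x_{ab}+x_{bt}+x_{at}\le1. \tag{4.7}$$

*Step 1: Inequality (4.7) is regular.* A Hamiltonian path is a solution if $a$ or $b$ comes after all active nodes, since these then start before time $\Lambda+2n=2\Lambda$. It is also a solution if it begins with $(a,t,b)$, $(b,t,a)$, or $(b,a,t)$ and continues with the other active nodes. In this case $t$ starts by time $2\Lambda+3$, and the other active nodes start by time $2\Lambda+3+2k$. Every path used in this step is of one of these two kinds. In particular, $(t,\dots,b,a)$ is a nontight solution ending in $U$.

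Let $cx=c_0$ hold for all tight solutions ending in $U$. These include all tours containing $(a,t)$ and $(b,0)$. By Lemma 2.3, we may assume that $c_0=c_{at}=c_{b0}=0$ and that $c$ is supported on $(t,a)$, $(0,b)$, the arcs leaving $a$ or $b$, and the arcs entering $t$ or $0$. By adding multiples of

$$x(a:V_0)-x(V_0:t)=0\qquad\text{and}\qquad x(b:V_0)-x(V_0:0)=0,$$

we may further assume that $c_{ab}=0$ and that $c_{y_00}=0$ for one node $y_0\in Y$. Put $\lambda:=c_{bt}$.

We evaluate the equation at the following tight solutions, in order. Here $y,y'$ are distinct nodes of $Y$, and $i\in K\setminus\{t\}$. In the last three rows, the remaining active nodes precede the nodes of $Y$.

| Solution | Consequence |
|---|---|
| $(t,\dots,y,a,b)$ and $(u,t,\dots,y,a,b)$ | $c_{ut}=0$ for all $u\in V_0\setminus\{a,b,t\}$ |
| $(\dots,t,a,b)$ | $c_{ta}=0$ |
| $(a,t,\dots,b,y,y')$ | $c_{by}+c_{y'0}=0$; as $Y$ has at least three nodes, $c_{by}=c_{y0}=0$ for all $y\in Y$ |
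| $(y,b,t,\dots,a)$ and $(y,b,t,\dots,a,y')$ | $c_{a0}=c_{ay'}=-\lambda$ |
| $(b,t,\dots,a)$ | $c_{0b}=0$ |
| $(b,t,a,i,\dots)$ | $c_{ai}=-\lambda$ |
| $(a,t,b,i,\dots)$ | $c_{bi}=0$ |
| $(b,a,t,\dots)$ | $c_{ba}=0$ |

Consequently,

$$cx=\lambda\bigl(x_{ab}+x_{bt}+x_{at}-x(a:V_0)\bigr)+\sum_{j\in K}c_{j0}x_{j0},$$

which proves regularity.

*Step 2: Solutions ending in an active node.* Consider a Hamiltonian path ending in $i\in K$. If it avoids $(b,a)$, its length is at least $2\Lambda+\tau-q\ge2\Lambda+2k^2+4>d_i$, so it is late. If it uses $(b,a)$, its length is at least

$$2\Lambda+3+(2k-1)k-q+x_{at},$$

and it satisfies (4.7) with equality exactly when $x_{at}=1$. The bound is attained for both values of $x_{at}$ by concatenating an optimal path system of $\Gamma$.

Thus $i$ can be last if and only if $q\ge(2i-1)k$, and it is last in a tight solution if and only if $q>(2i-1)k$. By Lemma 4.2, inequality (4.7) defines a facet exactly when $J\notin\{1,3,\dots,2k-1\}$, that is, when $J$ is even.

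This proves co-$BH_{2k}$-hardness. The construction is polynomial in $k$, so it also proves $\Theta_2^p$-hardness. Theorems 3.4 and 3.5 supply the matching upper bounds. ∎

### 4.3. Nonnegativity Constraints

Without the triangle inequality, two windows make it hard to decide which nodes can be *first*. Arbitrarily many nodes can be affected, so the bound of Lemma 3.2 is lost.

**Theorem (4.8).** *If (1.1) is not required, FACET is $\Theta_2^p$-complete even for two active windows, lengths in $\{0,1\}$, and inequalities $x_e\ge0$.*

**Proof.** Let $J$ be a counter, let $m\ge1$ be a polynomial bound on it, and put $q_1:=\lfloor J/2\rfloor$ and $q_2:=\lceil J/2\rceil$. Both are counters. We construct a nonnegativity constraint that defines a facet exactly when $q_1=q_2$, that is, when $J$ is even.

Consider a digraph with four terminals, called west, east, north, and south. Call it *positive* if it contains a west–east path and a north–south path that are node-disjoint. Deciding this is $\mathcal{NP}$-complete [6]. We may assume that each of the two paths exists on its own, since other instances can be replaced by a fixed negative instance with this property.

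Build a grid of cells $(j,h)$ with rows $j=1,\dots,m$ and columns $h=0,\dots,3$, as follows:

- Cell $(j,0)$ is a single node $u_j$, which serves as all four terminals.
- Cells $(j,1)$ and $(j,2)$ are digraphs that are positive exactly when $q_1\ge j$.
- Cell $(j,3)$ is a digraph that is positive exactly when $q_2\ge j$.

Add an arc from each east terminal to the west terminal of the next cell in its row. Add an arc from each south terminal to the north terminal of the next cell in its column. Then add nodes $1,2,y,o_0,\dots,o_3$, seven isolated nodes, and the following arcs:

- an arc from each east terminal of column 3 to $y$, and the arc $(y,1)$;
- for each $i$, the arcs $(1,o_i)$ and $(o_i,y)$, and arcs from $o_i$ to all north terminals of row 1;
- for each $h$, an arc $e_h$ from the south terminal of cell $(m,h)$ to node 2.

Call the resulting digraph $\Gamma$, and let $V$ be its node set. Put $\vartheta=0$ on the arcs of $\Gamma$ and $\vartheta=1$ elsewhere. Nodes 1 and 2 receive the window $[0,0]$, and all other nodes are relaxed. Let $F$ be the face induced by $x_{e_3}\ge0$.

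No arc of $\Gamma$ leaves node 2. The solutions are therefore the Hamiltonian paths $(R,1,Q,2,\dots)$ in which $R$ is empty or a path of $\Gamma$ ending in $y$, and $Q$ is a path of $\Gamma$ from some $o_i$ to the tail of some $e_h$. The part after node 2 is arbitrary and contains the isolated nodes. Let $Q_{ih}$ consist of $o_i$ followed by a fixed path down column $h$. The solutions $(1,Q_{ih},2,\dots)$ show that $F$ is nonempty and proper.

*Step 1: Node $u_j$ is first in some solution if and only if $q_2\ge j$, and first in some solution of $F$ if and only if $q_1\ge j$.* For sufficiency, let $R$ follow row $j$, and let $Q$ follow column 3 or column 1, respectively. The two paths have only one cell in common, and that cell is positive.

Conversely, let $R$ start at $u_j$. On the level of cells, both $R$ and $Q$ move only right or down. Extend $R$ horizontally and $Q$ vertically, to infinity in both directions. Each extended path then meets every diagonal "row plus column is constant" exactly once.

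Consider the column of $R$ minus the column of $Q$ on successive diagonals. This difference goes from $-\infty$ to $+\infty$ in steps of at most one. A common cell lies inside the grid. The difference cannot be zero twice in succession, since $R$ and $Q$ would then share an arc. Hence it takes the consecutive values $-1,0,1$. In the corresponding common cell, $R$ runs from west to east and $Q$ runs from north to south.

This cell is not a single node, so it is a positive cell in a row $j'\ge j$. Thus $q_2\ge j$. If the solution lies in $F$, then $Q$ never enters column 3, and so $q_1\ge j$.

*Step 2: Any other node $u$ that is first in some solution is first in a solution of $F$.* This is clear for $u=1$. For $u=y$ or $u=o_i$, take $R=(y)$ or $R=(o_i,y)$. If $u$ lies in a column $h\ge1$, keep the given path $R$. In each case $R$ avoids column 0 and some node $o_{i'}$, so we can take $Q=Q_{i'0}$.

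*Step 3: If $q_1<q_2$, then $F$ is not a facet.* Let $j:=q_2$. By Step 1, the equation $x_{0u_j}=0$ holds on $F$ but not on $P_{TW}$. It also holds for a solution $(1,Q_{33},2,\dots)$, which is not in $F$. Hence $F$ has codimension at least two.

*Step 4: If $q_1=q_2$, then $F$ is a facet.* Let $cx=c_0$ hold on $F$. Call the arcs of $(U\cup\{2\}:U\cup\{0\})$ other than $(2,0)$ *free*, and fix an isolated node $w$. Using degree equations, we may assume that $c$ vanishes on the free arcs incident with $w$.

Let $(u,v)$ be any other free arc, and let $g,g'\notin\{u,v,w\}$ be distinct isolated nodes. One of the disjoint paths $Q_{00},Q_{11},Q_{22}$ avoids $u$ and $v$. Hence there is an ordering $(1,Q_{hh},2,\dots)$ of $V\setminus\{w\}$, with $h\le2$, whose tour contains both $(u,v)$ and $(g,g')$. Inserting $w$ into either arc gives a solution of $F$, so $c_{uv}=c_{gg'}$.

There are six isolated nodes besides $w$. It follows that all free arcs not incident with $w$ have the same coefficient $\gamma$. Subtract $\gamma$ times the outdegree equations of the nodes in $(U\cup\{2\})\setminus\{w\}$, and add $\gamma$ times the indegree equation of $w$. Now $c$ vanishes on all free arcs.

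A solution that starts at $u$ and uses $(1,o_i)$ and $e_h$ therefore has value

$$\beta_u+c_{1o_i}+c_{e_h},\qquad\text{where }\beta_1:=c_{01}\text{ and }\beta_u:=c_{0u}+c_{y1}\text{ for }u\ne1 .$$

The solutions $(1,Q_{ih},2,\dots)$ with $h\le2$ show that $c_{1o_i}$ is independent of $i$ and that $c_{e_0}=c_{e_1}=c_{e_2}$. Hence $\beta_u$ is constant over the first nodes of the solutions in $F$. By Steps 1 and 2, these are all the possible first nodes. Thus

$$cx=c_0+(c_{e_3}-c_{e_0})\,x_{e_3}$$

holds on $P_{TW}$, and $F$ is a facet.

Since $\Theta_2^p$ is closed under complement, this proves hardness. Membership is part of Theorem 3.4. ∎

## 5. CONCLUSIONS

The hardness of the dimension of $P_{TW}$, discovered in [1], changes the complexity of recognizing its facets. Under the triangle inequality, each active node raises two questions: whether it can be last, and whether it can be last in a tight solution. These questions account for two levels of the Boolean hierarchy per window. Without the triangle inequality, Theorems 3.4 and 4.3 still give $BH_4$-completeness for one window, whereas two windows already give the full complexity of the problem.

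On the positive side, Theorem 3.5 gives a polynomial-time facet test for tournament constraints of any length, provided that (1.1) holds and the single active node cannot be last.

One entry of our table is not tight. For fixed $k\ge2$, we have placed tournament constraints between co-$BH_{2k}$ and $BH_{2k+1}$ without determining their exact level. We have also not studied the case without active windows. There the problem is in $D^p$, and the hardness result of [13] concerns the symmetric polytope.
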